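# First-Token Attraction in Mamba Dynamics Can Take Exponential Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-depth Mamba models with channel-shared parameters, the first token is known to attract all later tokens exponentially fast under suitable hypotheses. We show that without sharing, the depth $T_L$ needed to attract $L$ tokens can be exponential in $L$, even when the eventual convergence rate is independent of $L$. Our first model has two channels, constant step size and a nonsymmetric rank-one input-output matrix. Its first token is $e_1$, and the others are independent and uniform. If the decay rates satisfy $a_1\le a_2$, then $\mathbb E T_L=O(L^3)$. If $a_1>a_2$, by however little, then almost surely $T_L=\Theta(\lambda^L)$ for an explicit $\lambda>1$. Our second model exists in every dimension $D\ge3$. It has a positive definite input-output matrix, a shared decay rate and channel-dependent step sizes. It needs depth $e^{\Theta(L)}$ on an open set of alternating prompts whose interactions are uniformly positive.

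## 1 Introduction

Mamba [1] replaces attention by a recurrence whose coefficients depend on the input. Each channel has its own step size and decay rate, so different channels remember the past for different lengths of time.

Treating depth as time turns a deep sequence model into a system of particles on a sphere [2, 3]. Nguyen et al. [4] developed this picture for Mamba. For a particular choice of channel-dependent step sizes, they prove that the first token converges to a coordinate vector [4, Theorem 3.5]. Their attraction theorem [4, Theorem 3.6] assumes instead that all channels share one step size and one decay rate, that the input-output matrix $S_{BC}$ is symmetric, and that $\langle x_1,S_{BC}x_1\rangle>0$. Then, for almost every prompt, all tokens converge exponentially to $\pm x_1$. Their simulations suggest that attraction persists for general parameters.

These results fix the length $L$ and let the depth tend to infinity. A network has limited depth and may read a very long prompt, so the dependence on $L$ matters. The best bound that we know is due to Cheng et al. [5]: in a discrete channel-shared model, under positivity and uniformity conditions, depth linear in $L$ suffices. We ask whether any comparable bound holds once the channels differ.

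### 1.1 Our Contributions

The answer is no, even among models in which the first token does attract every other token.

- **An exact exponential law for random prompts.** In an explicit two-channel family with first token $e_1$, equality of the decay rates is the exact boundary between polynomial and exponential depth. On the exponential side we determine $T_L$ up to a random constant factor (Theorem 3.1).
- **A lower bound under definiteness and positive angles.** For every $D\ge3$, dropping only the shared step size from the hypotheses of [4, Proposition 3.7] can raise the depth from $O(L)$ to $e^{\Theta(L)}$ on an open set of prompts (Theorem 3.3 and Proposition 3.4).
- **A different cluster at finite depth.** In the exponential regime of the first family, only $O(\log t)$ tokens are attracted at a depth $t\ge C_*L$. All but boundedly many of the rest cluster around another direction (Corollary 4.1).

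**A convergence rate does not control the depth.** While a token waits for its predecessors, it can be pulled exponentially close to a point that later repels it. Its escape time is then proportional to its waiting time, so delays multiply along the sequence. This mechanism is known from heteroclinic cycles [6] and gradient descent [7]. Our task is to realize it in the Mamba equations, with parameters independent of $L$, and to show that it arises from uniformly random input.

**Organization.** Section 2 fixes the model. Section 3 states the results, and Section 4 applies them at finite depth. Related work and all remaining proofs are in the appendices.

## 2 Mamba Dynamics and Attraction Depth

### 2.1 Background – The Flow on the Sphere

We use the system of [4] with time-independent parameters. The tokens $x_l(t)\in\mathbb S^{D-1}$ satisfy

$$\dot x_l=\mathbf P_{x_l}\Big(\sum_{j\le l}A_{lj}x_j\Big),\qquad \mathbf P_x(y)=y-\langle y,x\rangle x. \tag{1}$$

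Here $A_{lj}$ is diagonal, with $d$-th entry

$$\langle x_l,S_{BC}x_j\rangle\,\Delta_d(x_j)\exp\Big(-a_d\sum_{k=j+1}^{l}\Delta_d(x_k)\Big),\qquad \Delta_d(x)=\ln\big(1+e^{S_{\Delta,d}\cdot x}\big).$$

The parameters are $S_{BC}\in\mathbb R^{D\times D}$, the step-size vectors $S_{\Delta,d}\in\mathbb R^D$ and the decay rates $a_d>0$. The system is causal, so we may fix one infinite prompt and study its prefixes.

### 2.2 Attraction Depth

Suppose that $x_1(t)\to x_\star$. The *attraction depth* of the first $L$ tokens is

$$T_L=\inf\big\{T\ge0:\ \operatorname{dist}(x_l(t),\{\pm x_\star\})\le\tfrac12\ \text{ for all } l\le L,\ t\ge T\big\}.$$

## 3 Theoretical Results for the Attraction Depth

### 3.1 Random Prompts Can Need Exponential Depth

Consider the parameters

$$D=2,\qquad S_{\Delta,1}=S_{\Delta,2}=0,\qquad S_{BC}=\frac1{\ln2}\begin{pmatrix}1&0\\-1&0\end{pmatrix}, \tag{2}$$

with arbitrary $a_1,a_2>0$. Put $\rho=2^{-a_1}$, $\sigma=2^{-a_2}$ and $\bar e=(1,1)/\sqrt2$.

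**Theorem 3.1 (Equal decay rates are the threshold for exponential depth).** *Assume (2). Let $x_1(0)=e_1$, and let $x_2(0),x_3(0),\dots$ be independent and uniform on $\mathbb S^1$. Below, $C$ depends only on $a_1,a_2$.*

*(i) If no token starts at $\pm\bar e$, then $\operatorname{dist}(x_l(t),\{\pm e_1\})=O(e^{-\rho t/10})$ as $t\to\infty$, for each $l$.*

*(ii) If $a_1\le a_2$, then $\mathbb E\,T_L\le CL^3$.*

*(iii) If $a_1>a_2$, let $\lambda$ be the unique solution in $(1,\infty)$ of*

$$\frac{\rho}{\lambda-\rho}+\frac{\sigma}{\lambda-\sigma}=\frac{2\rho}{1-\rho}. \tag{3}$$

*Then $\mathbb E\,T_L\le C\lambda^L$. Almost surely, there are random constants $0<c_*<1<C_*$ such that, for all large $l$,*

$$c_*\lambda^l\le T_l\le C_*\lambda^l,$$

$$\operatorname{dist}(x_l(t),\{\pm\bar e\})\le2e^{-l}\qquad\text{for } C_*l\le t\le c_*\lambda^l.$$

For example, $(a_1,a_2)=(2,1)$ gives $\lambda=(15+\sqrt{97})/16\approx1.55$.

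**Proof strategy.** The argument has four parts.

*Step 1 (linear equations).* In the coordinate that sends $\pm\bar e$ to infinity, each token solves a scalar linear equation driven by its predecessors.

*Step 2 (error terms).* A token crosses the second coordinate axis at most once. A flux estimate then bounds the time it spends on the arcs where our comparisons fail.

*Step 3 (trapping).* Some block of tokens starts extremely close to $\pm\bar e$. When $\sigma>\rho$, this block traps its successors near $\pm\bar e$. The trapped region spreads forward at linear speed and erodes from behind only logarithmically.

*Step 4 (renewal).* Balancing contraction against expansion gives two inequalities of the form

$$\frac{\rho}{1-\rho}\,T_l\approx\sum_{n=1}^{l-1}\frac{\rho^n+\sigma^n}{2}\,T_{l-n}.$$

Their characteristic equation is (3), which has the root $\lambda=1$ exactly when $\rho=\sigma$.

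**Remark 3.2 (The choice of first token).** Assume (2) and $a_1\ne a_2$. Among first tokens with $\langle x_1,S_{BC}x_1\rangle>0$, only $\pm e_1$ make $(x_1,\pm x_1)$ an equilibrium, as (4) below shows. So this is the only such case in which attraction can hold.

### 3.2 Definiteness and Positive Angles Do Not Prevent the Delay

The matrix in (2) is nonsymmetric and singular, and the first token is prescribed. None of these features is needed for an exponential lower bound. We write $x^d$ for the $d$-th coordinate of $x$, and call a prompt *positive* if all its coordinates are positive.

**Theorem 3.3 (Channel-dependent step sizes suffice).** *There are absolute constants $\varepsilon_0,\delta,C>0$ with the following property. Let $D\ge3$, $0<\varepsilon\le\varepsilon_0$, and*

$$S_{BC}=\operatorname{diag}(5,1,\dots,1),\qquad S_{\Delta,d}=\varepsilon e_d,\qquad a_1=\dots=a_D=\log_2\frac{8\ln2}{\varepsilon}.$$

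*(i) For every positive prompt with $x_1^1(0)>\max_{d\ge2}x_1^d(0)$, each token satisfies $|x_l(t)-e_1|=O(e^{-\varepsilon t})$ as $t\to\infty$.*

*(ii) Suppose that each token of a positive prompt is within $\delta$ of the corresponding term of $e_1,e_2,e_3,e_2,e_3,\dots$. Then, for $L\ge2$ and $m=\min_{l\le L}x_l^1(0)$,*

$$2^L\le\varepsilon\,T_L\le C^L\ln(2/m).$$

The prompts in (ii) with $m>\delta/10$ form a nonempty open set. On it, $T_L=e^{\Theta(L)}$ for fixed $\varepsilon$, and all initial interactions are at least $\delta^2/20$.

For comparison, the same prompts need only linear depth when the step size is shared. The next statement is a continuous-time counterpart of the bound in [5], and we claim no novelty for it.

**Proposition 3.4 (Linear depth with shared channels).** *Suppose that $S_{\Delta,d}$ and $a_d$ do not depend on $d$, and that $\langle x_i(0),S_{BC}x_j(0)\rangle\ge\mu>0$ for all $i,j$. Then $T_L\le CL$, where $C$ depends only on $\mu$ and the parameters.*

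## 4 An Application – Counting Attracted Tokens at Finite Depth

**Corollary 4.1.** *In the setting of Theorem 3.1(iii), almost surely and uniformly over $L\ge1$ and $t\ge C_*L$,*

$$\#\big\{l\le L:\operatorname{dist}(x_l(t),\{\pm e_1\})\le\tfrac12\big\}=\min\{L,\log_\lambda t\}+O(1).$$

*Proof.* Apart from finitely many indices, a token $l\le L$ is counted if $C_*\lambda^l\le t$, and is within $2e^{-l}$ of $\pm\bar e$ if $c_*\lambda^l\ge t$. Since $\operatorname{dist}(\bar e,\{\pm e_1\})>3/4$, tokens of the second kind are not counted. Only boundedly many indices are of neither kind. ∎

At depth $L^2$, for instance, all but $O(\log L)$ tokens lie near $\pm\bar e$. At infinite depth they all lie at $\pm e_1$.

## 5 Conclusion and Limitation

First-token attraction can hold for channel-dependent parameters, at a rate independent of the length, and still require exponential depth. Any extension of the attraction results of [4] that covers either of our models must therefore allow a waiting time exponential in $L$.

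**Limitation.** Theorem 3.1 is two-dimensional, and we do not claim that the bound $L^3$ is optimal. Theorem 3.3 uses structured prompts, and its decay rate grows as $\varepsilon\to0$. We do not determine the depth for random prompts under all the hypotheses of [4, Theorem 3.6]. The delays rely on exponentially small distances, so noise or rounding may shorten them. We make no claim about trained networks.

# Appendix

## A Related Works

**Token Dynamics of Mamba.** Vo et al. [8] analyze one-dimensional tokens without normalization. The closest works to ours are [4] and [5], which give convergence theorems and upper bounds. We know of no earlier lower bound on the attraction depth of (1) that is superpolynomial in $L$.

**Clustering and Metastability in Attention.** Causal attention with identity value matrix clusters at the first token [3], and other value matrices are studied in [9]. The metastable times of [10] are exponential in the inverse temperature. Our parameters stay fixed, and the large quantity is the length.

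**Long Transients.** Geometrically growing residence times near saddles go back at least to May and Leonard [6]. Du et al. [7] use them to show that almost sure convergence of gradient descent can take exponential time. The proof of Theorem 3.3 adapts this idea to a sequence of tokens. Very long transients in one-way coupled lattices also appear in [11].

## B Theoretical Results

**Notation.** We write $z_\pm=\max\{\pm z,0\}$, $|E|$ for the Lebesgue measure of a set, and $D^+$ for the upper right derivative. In Sections B.1–B.3, $C$ denotes constants depending only on $\rho,\sigma$, and $\mathcal F_l$ is generated by $x_1(0),\dots,x_l(0)$. We also set

$$K=\frac1{1-\rho}+\frac1{1-\sigma},\qquad h=\frac\rho5,\qquad\kappa=\frac\rho{10}.$$

### B.1 Reduction to Scalar Linear Equations

Assume (2) and write $x_l=(p_l,q_l)$. Every step size equals $\ln2$, so the term $j=l$ in (1) is radial, and

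$$\dot x_l=(p_l-q_l)\,\mathbf P_{x_l}(H_l,J_l),\qquad H_l=\sum_{j<l}\rho^{l-j}p_j^2,\qquad J_l=\sum_{j<l}\sigma^{l-j}p_jq_j. \tag{4}$$

Thus $x_1\equiv e_1$. By uniqueness, a token that does not start at $\pm\bar e$ never reaches it. Hence $r_l=p_l/(p_l-q_l)$ is well defined. Radial terms do not affect this ratio, so

$$\dot r_l=H_l(1-r_l)+J_lr_l=H_l-G_lr_l, \tag{5}$$

where

$$G_l=H_l-J_l=\sum_{j<l}g_{lj},\qquad g_{lj}=\rho^{l-j}p_j^2-\sigma^{l-j}p_jq_j.$$

The functions $H_l,J_l,G_l$ are $\mathcal F_{l-1}$-measurable and bounded by $K$ in absolute value. Solving (5) gives

$$r_l(t)=e^{-\Gamma_l(t)}\big(r_l(0)+I_l(t)\big),\qquad\Gamma_l(t)=\int_0^tG_l,\qquad I_l(t)=\int_0^tH_le^{\Gamma_l}. \tag{6}$$

For $l\ge2$, $I_l$ is strictly increasing. So $r_l$ has at most one zero, where it passes from negative to positive.

With $N(r)=r^2+(r-1)^2\ge\frac12$, a token equals $\pm(r,r-1)/\sqrt{N(r)}$. This yields four elementary facts.

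- **(F1)** If $r\le-1$ or $r\ge\frac12$, then $p^2\ge\frac15$.
- **(F2)** $(pq)_-$ vanishes for $r\notin(0,1)$, and is at most $2(1-r)$ for $r\in(0,1)$.
- **(F3)** $|q|\le\operatorname{dist}(x,\{\pm e_1\})\le2|r-1|$.
- **(F4)** Each of $|p^2-\frac12|$, $|pq-\frac12|$ and $\operatorname{dist}(x,\{\pm\bar e\})$ is at most $|p-q|\le1/|r|$.

For $l\ge2$, the variable $r_l(0)$ is independent of $\mathcal F_{l-1}$ and has density $\varphi=1/(\pi N)$.

**Lemma B.1 (Flux and anti-concentration).** *Let $l\ge2$.*

*(a) For $R>0$, $\ \mathbb E\int_0^\infty H_l\,\mathbf 1\{-R\le r_l<0\}\,dt\le R$.*

*(b) For fixed $t\ge0$, the variable $\xi_l(t)=\Big(\ln\dfrac{1+I_l(t)}{|r_l(0)+I_l(t)|}\Big)_+$ satisfies $\mathbb E[e^{\xi_l(t)/2}\mid\mathcal F_{l-1}]\le C$.*

*Proof.* Condition on $\mathcal F_{l-1}$ and drop the index $l$.

(a) By (6), $-R\le r(t)<0$ means that $r(0)\in[-I-Re^\Gamma,-I)$. Since $\varphi$ increases on $(-\infty,0]$, this has probability at most $Re^\Gamma\varphi(-I)$. Multiply by $H$ and integrate in $t$, using $\dot I=He^\Gamma$.

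(b) Let $0<\theta\le\frac12$. On the interval $|r+I|\le\theta(1+I)$ we have $1+|r|\ge(1+I)/2$, and hence $\varphi(r)\le C/(1+I)$. The interval therefore has probability at most $C\theta$, so $\mathbb P(\xi>s)\le Ce^{-s}$. ∎

**Lemma B.2 (The error terms are polynomial).** *For $l\ge1$ and $R>0$,*

$$\mathbb E\int_0^\infty(p_lq_l)_-\,dt\le Cl^2,\qquad\mathbb E\,\big|\{t:-R\le r_l(t)<0\}\big|\le C(l^2+R).$$

*Proof.* Put $c=1/(6K)$, and choose $b\ge1$ with $(1+K/\kappa)e^{-\kappa b}\le\frac12$. Let $Z_1=\{0\}$. Obtain $Z_l$ from $Z_{l-1}$ by adding:

- the zero of $r_l$, if there is one;
- the left endpoint of every interval $[ic,(i+1)c]$, $i\in\{0,1,\dots\}$, throughout which $H_l\ge h$ and $-2\le r_l<0$.

Lemma B.1(a) gives $\mathbb E\,\#Z_l\le Cl$. Let $d_l(t)=t-\max(Z_l\cap[0,t])$, and note that $d_j\ge d_l$ for $j\le l$. We claim that

$$d_l(t)\ge bl\quad\Longrightarrow\quad r_l(t)\le-1\ \text{ or }\ r_l(t)\ge1-\tfrac12e^{-\kappa(d_l(t)-bl)}. \tag{7}$$

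This holds for $l=1$, since $r_1\equiv1$. Assume it for all smaller indices. Let $d_l(t)\ge bl$, and put $s=t-d_l(t)+b(l-1)\le t-b$. Then $r_l$ has no zero in $[s,t]$. By the induction hypothesis, (F1) and (F2),

$$H_l(t')\ge h,\qquad J_l(t')\ge-Ke^{-\kappa(t'-s)}\qquad\text{for }t'\in[s,t].$$

Suppose that $-1<r_l(t)<0$. Since $|\dot r_l|\le3K$ while $|r_l|\le2$, we have $-2\le r_l<0$ on $[t-2c,t]$. This interval contains a grid interval, so $d_l(t)\le2c<b$, a contradiction.

Suppose instead that $r_l>0$ on $[s,t]$. Then $y=1-r_l$ satisfies $y(s)\le1$, and (5) gives $\dot y\le-2\kappa y+Ke^{-\kappa(t'-s)}$ wherever $y>0$. By comparison,

$$y(t)\le(1+K/\kappa)e^{-\kappa(t-s)}\le\tfrac12e^{-\kappa(d_l(t)-bl)}.$$

This proves (7).

By (7) and (F2), $\int_0^\infty(p_lq_l)_-\le(bl+1/\kappa)\,\#Z_l$, which gives the first bound. For $l\ge2$, (7) and (F1) give $|\{H_l<h\}|\le bl\,\#Z_{l-1}$. Applying Lemma B.1(a) on $\{H_l\ge h\}$ gives the second. ∎

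### B.2 Convergence and Upper Bounds

Set

$$\bar\sigma=\max\{\rho,\sigma\},\qquad k_n=\frac{\rho^n+\bar\sigma^n}2,\qquad\gamma_l=\sum_{n=1}^{l-1}\rho^n,\qquad\gamma=\frac\rho{1-\rho}.$$

If $\sigma>\rho$, the left side of (3) decreases on $[1,\infty)$ from a value above $2\gamma$ to $0$, so $\lambda$ is well defined. If $\sigma\le\rho$, put $\lambda=1$. In both cases,

$$\sum_{n\ge1}k_n\lambda^{-n}=\gamma. \tag{8}$$

*Proof of Theorem 3.1(i).* For a large constant $b'$, define $\tau_1=0$ and

$$\tau_l=\tau_{l-1}+\gamma_l^{-1}\ln\big(1+|r_l(\tau_{l-1})|\big)+b'.$$

We show by induction that

$$|r_l(t)-1|\le\tfrac14e^{-\kappa(t-\tau_l)}\qquad(t\ge\tau_l). \tag{9}$$

Write $\tau=\tau_{l-1}$. For $t\ge\tau$, the induction hypothesis and (F3) bound $|J_l|$ and $|G_l-\gamma_l|$ by $Ke^{-\kappa(t-\tau)}$. Since $\frac{d}{dt}(r_l-1)=-G_l(r_l-1)+J_l$ and $\gamma_l\ge10\kappa$, variation of constants gives

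$$|r_l(t)-1|\le C(1+|r_l(\tau)|)e^{-\gamma_l(t-\tau)}+Ce^{-\kappa(t-\tau)}.$$

For $t\ge\tau_l$, the right side is at most $2Ce^{-\kappa(t-\tau_l+b')}$. A large $b'$, independent of $l$, gives (9). By (F3), this proves (i) and shows that $T_L\le\tau_L$. ∎

*Proof of the upper bounds in Theorem 3.1(ii) and (iii).* Fix $l\ge2$. Write $\tau=\tau_{l-1}$, $n=l-j$, and

$$\nu_j=(p_j^2-p_jq_j)_-=\frac{(r_j)_-}{N(r_j)}\le l^{-2}+\mathbf 1\{-l^2\le r_j<0\}.$$

At all times,

$$g_{lj}\ge\rho^n-k_n-\rho^n\nu_j.$$

For $\sigma\ge\rho$, this follows from $g_{lj}=\rho^n(p_j^2-p_jq_j)-(\sigma^n-\rho^n)p_jq_j$ and $p_jq_j\le\frac12$. For $\sigma<\rho$, it follows from $g_{lj}\ge\sigma^n(p_j^2-p_jq_j)$. For $t\ge\tau_j$, (9) also gives $g_{lj}\ge\rho^n-2\bar\sigma^ne^{-\kappa(t-\tau_j)}$.

Use the first bound before $\tau_j$ and the second after it. For $0\le s\le\tau$ we obtain

$$-\int_s^\tau G_l\le\int_s^\tau\Big(\sum_{j<l}k_{l-j}\mathbf 1\{t<\tau_j\}-\gamma_l\Big)dt+Cl^{-2}\tau+C+\sum_{j<l}\rho^{l-j}\big|\{-l^2\le r_j<0\}\big|.$$

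The integrand on the right is nonincreasing. Its integral is therefore convex in $s$, and is at most $\big(\sum_jk_{l-j}\tau_j-\gamma_l\tau\big)_+$. By (6),

$$\ln(1+|r_l(\tau)|)\le\ln(1+|r_l(0)|)+\ln(1+K\tau)+\max_{0\le s\le\tau}\Big(-\int_s^\tau G_l\Big).$$

The first term has finite mean, and $\ln(1+K\tau)\le2\ln l+Kl^{-2}\tau$. With Lemma B.2, these estimates give

$$\tau_l\le\max\Big\{\tau_{l-1},\ \gamma_l^{-1}\sum_{j<l}k_{l-j}\tau_j\Big\}+Cl^{-2}\tau_{l-1}+Y_l,\qquad Y_l\ge0,\quad\mathbb EY_l\le Cl^2.$$

Let $U_l=\max_{j\le l}\lambda^{-j}\tau_j$. By (8) and $\gamma/\gamma_l\le1+Cl^{-2}$,

$$U_l\le(1+Cl^{-2})U_{l-1}+\lambda^{-l}Y_l,\qquad\text{so}\qquad U_L\le C\sum_{l=2}^L\lambda^{-l}Y_l.$$

If $\lambda=1$, then $\mathbb E\tau_L\le CL^3$. If $\lambda>1$, then $\mathbb E\sup_L\lambda^{-L}\tau_L\le C$, which gives both upper bounds in (iii). ∎

### B.3 Trapping and the Matching Lower Bound

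Assume $\sigma>\rho$. Put $\mu=(\sigma-\rho)/4$ and $V_l=\ln(1+|r_l|)$. Choose an integer $M\ge1$ and a level $V_*\ge1$ with

$$K\sigma^M+\frac{K}{e^{V_*}-1}\le\mu.$$

Apply (F4) to the last $M$ terms of $G_l$, bound the others by $\rho^n+\sigma^n$, and use (F1). This gives

$$V_{l-M},\dots,V_{l-1}\ge V_*\quad\Longrightarrow\quad G_l\le-\mu\ \text{ and }\ H_l\ge h. \tag{10}$$

**Lemma B.3 (Trapping one token).** *There is a constant $C_0$ with the following property. If $G_l\le-\mu$ and $H_l\ge h$ on $[t_0,t_1]$, then for all $t\ge t_0$,*

$$V_l(t)\ge\min\big\{\mu(t-t_0),\ \mu(t_1-t_0)-K(t-t_1)\big\}-\xi_l(t_1)-C_0.$$

*Proof.* Drop the index $l$. For $t\in[t_0+1,t_1]$,

$$I(t_1)-I(t)\le\frac K\mu e^{\Gamma(t)},\qquad I(t_1)\ge he^{\Gamma(t_0+1)}\ge he^{\Gamma(t)+\mu(t-t_0-1)}.$$

Hence, by (6),

$$|r(t)|+\frac K\mu\ge e^{-\Gamma(t)}|r(0)+I(t_1)|\ge he^{\mu(t-t_0-1)-\xi(t_1)}.$$

This proves the claim on $[t_0+1,t_1]$. For $t\le t_0+1$ it follows from $V\ge0$. It extends beyond $t_1$ because $V$ is $K$-Lipschitz, by (5). ∎

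**Lemma B.4 (Trapping spreads along the prompt).** *There are constants $\beta>1$ and $C_2$ such that, almost surely, for some random $c'>0$ and all large $l$,*

$$V_l(t)\ge l\qquad\text{for }C_2l\le t\le c'\beta^l.$$

*Proof.* Define $\beta$ by $\beta^M=1+\mu/(2K)$. Fix $w\ge1$, and let $W=W(w)$ be chosen below.

Split the tokens $2,3,\dots$ into consecutive blocks of length $M$. Let $l_0$ be the last index of the first block whose members all satisfy $V_j(0)\ge V_*+KW$. This is an almost surely finite stopping time, and the members of that block satisfy $V_j\ge V_*$ on $[0,W]$.

For $i\ge1$, put $X_i=\xi_{l_0+i}(W\beta^{i-M})$. Lemma B.1(b) gives $\mathbb Ee^{(X_1+\dots+X_i)/2}\le C^i$. By Markov's inequality and a union bound, there is $C_1$, independent of $w$ and $W$, such that the event

$$X_1+\dots+X_i\le w+C_1i\quad\text{for all }i\ge1$$

has probability at least $1-e^{-w/2}$. We work on this event.

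Set $s_i=0$ for $i\le0$, and $s_i=s_{i-1}+(X_i+C_0+V_*)/\mu$ for $i\ge1$. Then $s_i\le C(w+i)$. Choose $W$ so that $C(w+i)\le\frac12W\beta^{i-M}$ for all $i\ge1$. We claim that

$$V_{l_0+i}\ge V_*\quad\text{on }[s_i,W\beta^i],\qquad\text{for all }i>-M.$$

For $i\le0$ this holds by the choice of $l_0$. For $i\ge1$, the induction hypothesis and (10) allow Lemma B.3 with $t_0=s_{i-1}$ and $t_1=W\beta^{i-M}$. For $t\in[s_i,W\beta^i]$ we have $K(t-t_1)\le\mu t_1/2$, and also $s_i\le t_1/2$. So both terms of the minimum are at least $\mu(s_i-s_{i-1})=X_i+C_0+V_*$. The claim follows.

The same application of Lemma B.3 gives $V_l\ge l$ on $[s_i+l/\mu,\,W\beta^{i-M}]$, where $l=l_0+i$. For $l\ge w$, the left endpoint is at most $C_2l$, with $C_2$ independent of $w$. Thus the conclusion has probability at least $1-e^{-w/2}$. Let $w\to\infty$. ∎

*Proof of the remaining assertions of Theorem 3.1(iii).* Define

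$$u_l=\inf\{t\ge C_2l:\ V_l(t)<l\}.$$

This is finite because $r_l\to1$. By Lemma B.4, almost surely $u_l\ge c'\beta^l>C_2l$ for all large $l$. Fix such an $l$.

On $[C_2l,u_l]$, equation (5) gives $\dot V_l\ge-G_l-2Ke^{-l}$. Since $V_l(u_l)=l\le V_l(C_2l)$,

$$\int_{C_2l}^{u_l}G_l\ge-2Ke^{-l}u_l. \tag{11}$$

For $t\ge C_2l$, $j<l$ and $n=l-j$, we have

$$g_{lj}\le\rho^n-k_n\mathbf 1\{t<u_j\}+\sigma^n\big(4e^{-j}+(p_jq_j)_-\big).$$

For $t<u_j$, this is (F4) with $|r_j|\ge e^j/2$. Otherwise it follows from $p_j^2\le1$. Inserting it into (11) yields

$$\sum_{j<l}k_{l-j}\min\{u_j,u_l\}\le(\gamma+Cl^{-2})u_l+Cl+\sum_{j<l}\sigma^{l-j}\int_0^\infty(p_jq_j)_-\,dt.$$

By Lemma B.2, Markov's inequality and Borel–Cantelli, the last sum is almost surely at most $l^4$ for large $l$. Dividing by $u_l\ge c'\beta^l$ gives, for all large $l$,

$$\sum_{j<l}k_{l-j}\min\{u_j/u_l,1\}\le\gamma+Cl^{-2}. \tag{12}$$

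Let $m_l=\min_{j\le l}\lambda^{-j}u_j>0$, and suppose that $\vartheta=m_{l-1}/m_l>1$. Then $u_l=m_l\lambda^l$, so

$$\min\{u_j/u_l,1\}\ge\lambda^{j-l}\min\{\vartheta,\lambda\}\qquad(j<l).$$

By (8) and (12), $(\gamma-C\sigma^l)\min\{\vartheta,\lambda\}\le\gamma+Cl^{-2}$. Since $\lambda>1$, this forces $\vartheta\le1+Cl^{-2}$ for large $l$. Hence $\inf_lm_l>0$, that is, $u_l\ge c_*\lambda^l$ for some random $c_*>0$.

For large $l$, (F4) places $x_l$ within $2e^{-l}$ of $\pm\bar e$ throughout $[C_2l,u_l]$. Since $\operatorname{dist}(\bar e,\{\pm e_1\})>3/4$, we also get $T_l\ge u_l$. Enlarging $C_*$ to exceed $C_2$ completes the proof. ∎

### B.4 The Positive Definite Model

We now prove Theorem 3.3, with notation independent of Sections B.1–B.3. Write $S=S_{BC}$, let $a$ be the common decay rate, and put

$$Q(x)=\langle x,Sx\rangle=1+4(x^1)^2,\qquad\psi(z)=\frac2\varepsilon\ln\frac{1+e^{\varepsilon z}}2.$$

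We use $\varepsilon t/2$ as the time variable and call it $t$ again. After removing a radial term, (1) becomes $\dot x_l=F_l-R_lx_l$, where $R_l=\langle F_l,x_l\rangle$ and

$$F_l^d=Q(x_l)\psi(x_l^d)x_l^d+\sum_{j<l}w_{lj}^d\langle x_l,Sx_j\rangle x_j^d,\qquad w^d_{lj}=\frac2\varepsilon\Delta_d(x_j)\,e^{-a\sum_{k=j+1}^l\Delta_d(x_k)}.$$

Fix a sufficiently small absolute constant $\eta>0$. All $O(\cdot)$ constants below are absolute, and $\bar w_{lj}=\max_dw^d_{lj}$. On positive configurations, $\Delta_d\in[\ln2,\ln2+\varepsilon]$. Since $2^{-a}=\varepsilon/(8\ln2)$ and $a\varepsilon\to0$, we can choose $\varepsilon_0$ so that

$$\max_{0\le z\le1}|\psi(z)-z|\le\eta^2,\qquad|w^d_{l,l-1}-\tfrac14|\le\eta^2,\qquad\sum_{j\le l-2}\bar w_{lj}\le\eta^2.$$

Then $F_l^d\ge0$ and $|F_l|\le7$. Hence $x_l^d(t)\ge e^{-7t}x_l^d(0)$, and positivity is preserved. Moreover, $R_l\ge Q(x_l)\psi(x_l^d)(x_l^d)^2$ for every $d$.

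*Proof of (i) and the upper bound in (ii).* Let $x^\perp=x-x^1e_1$, and define

$$\chi_l=\frac{|x_l^\perp|}{x_l^1},\qquad\zeta_l=\max_{j\le l}\chi_j,\qquad\zeta_0=0,\qquad\tau_l=\inf\{t\ge0:\zeta_l\le\eta\}.$$

We have $\psi'\ge1$ on $[0,1]$. So for $d\ge2$, the first token satisfies

$$\frac d{dt}\ln\frac{x_1^d}{x_1^1}=Q(x_1)\big(\psi(x_1^d)-\psi(x_1^1)\big)\le-D^{-1/2}\Big(1-\frac{x_1^d}{x_1^1}\Big)$$

as long as its first coordinate is the largest. These ratios therefore decrease to $0$, and $\tau_1<\infty$. This is the argument of [4, Theorem 3.5].

Now let $l\ge2$ and $\zeta_{l-1}\le\eta$. Write $z=x_l^1$ and $y=|x_l^\perp|$. Then

$$\langle x_l,Sx_j\rangle\le5z+y\zeta_{l-1}\quad(j<l),\qquad\langle x_l,Sx_{l-1}\rangle\,x^1_{l-1}\ge5z(1-\eta^2).$$

It follows that

$$\dot\chi_l\le\frac{|F_l^\perp|-\chi_lF_l^1}{z}\le\Big[(1+4z^2)(y-z)-\tfrac54+O(\eta)\Big]\chi_l+2\zeta_{l-1}. \tag{13}$$

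For $l=1$, the same bound holds without the term $-\frac54$.

If $\zeta_l\le\eta$, then (13) gives $\dot\chi_j\le-4\chi_j+2\zeta_{j-1}$ for all $j\le l$. Hence $D^+\zeta_l\le-2\zeta_l$, and

$$\zeta_l(t)\le\eta e^{-2(t-\tau_l)}\qquad(t\ge\tau_l). \tag{14}$$

For arbitrary $\chi_l$, we use

$$(1+4z^2)(y-z)\le(1+4z^2)(1-z)=1-z(1-2z)^2\le1.$$

So (13) gives $\dot\chi_l\le-\chi_l/5+2\zeta_{l-1}$ after time $\tau_{l-1}$. With (14), for any $t\ge t_0\ge\tau_{l-1}$ we get $\chi_l(t)\le2e^{-(t-t_0)/5}/x_l^1(t_0)$. Therefore

$$\tau_l\le t_0+5\ln\frac2{\eta\,x_l^1(t_0)}. \tag{15}$$

Taking $t_0=\tau_{l-1}$ gives $\tau_l\le36\tau_{l-1}+5\ln\frac{2}{\eta x_l^1(0)}$. All $\tau_l$ are thus finite. Since $|x_l-e_1|\le\chi_l$, (14) proves (i). In (ii) we take $\delta\le\eta/2$, so that $\tau_1=0$. The recursion and $\varepsilon T_L/2\le\tau_L$ then give the upper bound. ∎

*Proof of the lower bound in (ii).* For $l\ge2$, let $d(l)=2$ if $l$ is even and $d(l)=3$ if $l$ is odd. Define

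$$v_l=\big|x_l-x_l^{d(l)}e_{d(l)}\big|,\qquad u_l=\inf\{t:v_l=\eta\},\qquad g_l=u_l-\tau_{l-1}.$$

Then $0<u_l<\tau_l$. On $[0,u_l]$ we have $R_l\ge1-O(\eta)$, so

$$\dot v_l\le-(1-O(\eta))v_l+\sum_{j<l}\bar w_{lj}\langle x_l,Sx_j\rangle,\qquad\langle x_l,Sx_j\rangle\le x_j^{d(l)}+|Sx_j|\,v_l. \tag{16}$$

**Claim 1.** *We have $u_l>u_{l-1}$ for $l\ge3$. If $g_l\ge0$, then $\tau_l\le u_l+T_0$, where $T_0=5\ln(5/\eta^2)$.*

At time $u_l$ we have $\dot v_l\ge0$, so (16) forces $\langle x_l,Sx_{l-1}\rangle\ge3\eta$. If $l\ge3$ and $u_l\le u_{l-1}$, the second inequality in (16) bounds this quantity by $\eta+(1+4\eta)\eta<3\eta$, a contradiction.

If $g_l\ge0$, the same quantity is at most $5x_l^1+\eta$. Hence $x_l^1(u_l)\ge2\eta/5$, and (15) with $t_0=u_l$ proves the claim.

**Claim 2.** *Let $\omega=\max_{j<l}x_j^{d(l)}$ and $Y=v_l+2\omega$. Then $D^+Y\le8Y$ on $[0,u_l]$. For $l\ge3$, moreover,*

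$$D^+Y\le-0.7\,Y\ \text{ on }[\tau_{l-2},u_{l-1}],\qquad D^+Y\le0.35\,Y\ \text{ on }[\tau_{l-1},u_l].$$

At an index $j$ attaining the maximum,

$$\dot x_j^{d(l)}\le\Big[Q(x_j)\psi(\omega)-R_j+\sum_{i<j}\bar w_{ji}\langle x_j,Sx_i\rangle\Big]\omega.$$

The bracket is always at most $7$. If $\chi_j\le\eta$, it is at most $-5+\frac54+O(\eta)$. If $j=l-1$, $v_j\le\eta$ and $\zeta_{l-2}\le\eta$, then $\langle x_j,Sx_i\rangle\le6\eta$ for $i<j$, and the bracket is at most $-1+O(\eta)$. Thus $D^+\omega\le-0.9\,\omega$ on both displayed intervals.

By (16),

$$\dot v_l\le\big(-1+\tfrac14|Sx_{l-1}|+O(\eta)\big)v_l+\tfrac13\omega\qquad\text{on }[0,u_l].$$

Here $|Sx_{l-1}|\le5$ always, and $|Sx_{l-1}|\le1+4\eta$ up to time $u_{l-1}$. Combining the bounds for $v_l$ and $\omega$ proves the claim.

Now suppose that $l\ge3$ and $g_{l-1}\ge0$. Then $Y(\tau_{l-2})\le3\eta$ and $Y(u_l)\ge\eta$. By Claim 1, the interval $[u_{l-1},\tau_{l-1}]$ has length at most $T_0$. Integrating Claim 2 from $\tau_{l-2}$ to $u_l$ gives

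$$-\ln3\le-0.7\,g_{l-1}+8T_0+0.35\,(g_l)_+.$$

Equivalently, $(g_l)_+\ge2g_{l-1}-B$, where $B=(8T_0+\ln3)/0.35$.

For $l=2$ we have $Y(0)\le3\delta$, so $g_2=u_2\ge\frac18\ln\frac\eta{3\delta}$. Choose $\delta$ so small that this is at least $B+4$. Induction gives $g_l\ge B+2^l$ for all $l\ge2$. Since $x_L^1\le\eta$ up to time $u_L\ge g_L$, we conclude that $\varepsilon T_L/2\ge2^L$. ∎

### B.5 Shared Channels with Positive Angles

*Proof of Proposition 3.4.* Here the $A_{lj}$ are scalars, and $x_1$ is constant. Any unit vector in the convex cone generated by the initial tokens is a nonnegative combination of them with coefficient sum at least $1$. So any two such vectors satisfy $\langle x,S_{BC}y\rangle\ge\mu$.

Consider (1) with $A_{lj}$ replaced by $(A_{lj})_+$. By variation of constants and induction on $l$, its solution stays in this cone. Along it every $A_{lj}$ is positive, so it is also the solution of (1).

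Let $\ell(x)=\langle x,S_{BC}x_1\rangle$, which lies in $[\mu,\|S_{BC}\|]$ along the flow, and put $\hat x_l=x_l/\ell(x_l)$. Then

$$\frac{d}{dt}\hat x_l=\sum_{j<l}A_{lj}\frac{\ell(x_j)}{\ell(x_l)}(\hat x_j-\hat x_l).$$

All coefficients are positive, and the one with $j=l-1$ is at least some $c>0$ independent of $l$.

Let $E=\max_{l\le L}2^{-l}|\hat x_l-\hat x_1|$. At a maximizing index $l$, every $j<l$ satisfies $|\hat x_j-\hat x_1|\le\frac12|\hat x_l-\hat x_1|$. Hence $D^+E\le-cE/2$. Since $E(0)\le1/\mu$, we obtain $|x_l(t)-x_1|\le C2^le^{-ct/2}$, and so $T_L\le CL$. ∎
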